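\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{dsfont}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prot}{Protocol}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{prob}{Problem}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathds{1}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Positive Synchronization with the Linear Regulator\\ on Cop-Win Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies identical positive agents that measure only the differences to their neighbors on a fixed connected undirected graph. The Linear Regulator limits the input by the state, $|u|\le Ex$, but such an agent does not know its state. We apply the regulator gain $K$ to the largest lower bound on the state that the current measurements certify. Under the usual assumptions of the regulator ($A-|B|E$ Metzler, $(A,B)$ $E$-stabilizable), this static protocol preserves positivity. It synchronizes all agents with $BK\ge0$ if and only if one cop can catch a robber on the graph. It synchronizes all agents, with no sign condition, if and only if some node is adjacent to all others. In both cases the disagreement decays as fast as a single regulated agent, up to a polynomial factor, and no Laplacian eigenvalue is involved. For $B\ge0$ on trees, no input within the certified bound gives a smaller worst-case disagreement at any time.
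\end{abstract}

\section{Introduction}
\subsection{Motivation}
A basic task in networked control is to synchronize identical agents from relative measurements~\cite{saberi}. When the states are stocks, populations or concentrations, they must also stay nonnegative along the way.

This positive consensus problem has been studied with static linear protocols on undirected and directed graphs~\cite{valchermisra,valcherzorzan,liu}, and with observer-type linear protocols~\cite{yang}. In such designs positivity limits the gain from above, while unstable agents need the product of the gain and the algebraic connectivity to be large. A fixed gain therefore fails on large, poorly connected graphs, a form of the scale fragility described in~\cite{tegling}.

The closest work is that of Gurpegui, Jeeninga, Tegling and Rantzer~\cite{source}. They take the gain $K$ of the Linear Regulator (LR)~\cite{LR}, which is optimal for one agent under the constraint $|u|\le Ex$, and apply it to a weighted sum of relative states. Their guarantee needs upper and lower bounds on the nonzero Laplacian eigenvalues, and they show that the network is positive exactly when $BK\ge0$. The first requirement rules out long paths for unstable agents. The second rules out actuators that move material from one compartment to another.

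The constraint $|u|\le Ex$ says that an agent can only act on what it holds. A relative measurement does not reveal this amount, but it does give a lower bound: an agent that exceeds a neighbor by three units holds at least three units. We ask what happens if the regulator is applied to the best such bound. On which graphs does the network then synchronize?

The answer is given by the game of cops and robbers, whose winning graphs were characterized by Nowakowski and Winkler~\cite{NW} and Quilliot~\cite{quilliot}. For single integrators our protocol is a form of min-consensus, which works on every connected graph~\cite{cortes,nejad}. The game appears because the entries of a vector state interact and can attain their minima at different nodes. Related connections are known in probability, between pursuit games and couplings~\cite{BBK} and between the same graphs and Gibbs measures~\cite{BW}. To our knowledge these graphs have not appeared as a criterion for synchronization.

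Under the assumptions of the LR, the contributions are: (i)~A static protocol that preserves positivity for every sign pattern of $B$ (Protocol~\ref{prot}, Theorem~\ref{thm:pos}). (ii)~Exact characterizations of the graphs on which it synchronizes all agents with $BK\ge0$ (Theorem~\ref{thm:cop}) and all agents (Theorem~\ref{thm:univ}). The first class of graphs contains all trees. On the second, the protocol handles agents that no linear protocol, static or dynamic, can positively synchronize (Lemma~\ref{lem:lin}). (iii)~Converse results for all inputs within the certified bound: $E$-stabilizability is necessary, and for $B\ge0$ on trees our transient estimate cannot be improved (Theorem~\ref{thm:lower}).

\section{Model Description}
\subsection{Notation}
Inequalities, absolute values, minima and maxima of vectors and matrices are entrywise. Thus $X\ge0$ allows $X=0$, and $X>0$ means that every entry is positive. Entry $q$ of a vector $x_i$ is written $x_i^q$, and $\one$ is the all-ones vector.

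\subsection{Graph Description}
The graph $\cG$ is undirected, unweighted and connected, with node set $\cV$ of size $N\ge2$. The set $\cN[i]$ consists of $i$ and its neighbors, and $\cN[W]=\bigcup_{i\in W}\cN[i]$ for $W\subseteq\cV$. A node $h$ is \emph{universal} if $\cN[h]=\cV$.

Place a cop at node $i$ and a robber at node $j$. In each round, first the robber and then the cop moves to a neighbor or stays. The positions from which the cop can force a capture within $r$ rounds are $\cR_0=\{(i,i):i\in\cV\}$ and
\begin{multline}\label{eq:R}
\cR_r=\{(i,j):\text{for every }j'\in\cN[j]\text{ there is}\\
i'\in\cN[i]\text{ with }(i',j')\in\cR_{r-1}\}.
\end{multline}
This recursion is due to~\cite{NW}. Since $\cR_0\subseteq\cR_1$, the sets increase to a limit $\cR_\infty$, which is a fixed point of~\eqref{eq:R}.

\begin{defn}[Cop-win graph]
The graph $\cG$ is \emph{cop-win} if $\cR_\infty=\cV\times\cV$. The least $\ell$ with $\cR_\ell=\cV\times\cV$ is its \emph{capture time} (from the worst starting position).
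\end{defn}

\subsection{Multi-agent Systems}
Each node carries an agent
\begin{equation}\label{eq:agent}
\dot x_i=Ax_i+Bu_i,\qquad x_i\in\mathbb{R}^n,\ u_i\in\mathbb{R}^m.
\end{equation}
A matrix $E\ge0$ of size $m\times n$ is given, and $A-|B|E$ is assumed to be Metzler throughout. Agent $i$ measures $x_i-x_j$ for $j\in\cN[i]$. Define
\begin{equation}\label{eq:z}
\cM_ix=\min_{j\in\cN[i]}x_j,\qquad z_i=x_i-\cM_ix .
\end{equation}
The \emph{certified state} $z_i=\max_{j\in\cN[i]}(x_i-x_j)\ge0$ is known to agent $i$.

If the network state is nonnegative, then $x_i\ge z_i$. Subtracting $\cM_ix$ from every agent in $\cN[i]$ gives another nonnegative state with the same measurements at $i$ and with $x_i=z_i$. Hence $|u_i|\le Ex_i$ holds for all nonnegative states consistent with the current measurements if and only if
\begin{equation}\label{eq:adm}
|u_i|\le Ez_i .
\end{equation}

\begin{defn}[Admissible input]
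A measurable input, and its trajectory, are \emph{admissible} if~\eqref{eq:adm} holds for all $i$ and all $t\ge0$. The input need not be generated by a distributed law.
\end{defn}

\subsection{Positive Systems}
A square matrix $M$ is Metzler if it has no negative entry off the diagonal. Then $e^{Mt}\ge0$ for $t\ge0$, and $M$ is Hurwitz if $Mv<0$ or $M^\top v<0$ for some $v>0$~\cite{farina}. We use the following standard form of Gr\"onwall's inequality.

\begin{lem}\label{lem:gron}
Let $M$ be Metzler, $F\ge0$ and $w$ continuous. If
\[
w(t)\le e^{Mt}w_0+\int_0^te^{M(t-\tau)}Fw(\tau)\,d\tau
\]
for all $t\ge0$, then $w(t)\le e^{(M+F)t}w_0$. The same holds with both inequalities reversed.
\end{lem}
\begin{proof}
The integral operator $\mathcal{I}$ preserves order, and $v(t)=w(t)-e^{(M+F)t}w_0$ satisfies $v\le\mathcal{I}v$. Thus $v\le\mathcal{I}^kv$, which tends to zero on bounded intervals. For the reversed inequalities replace $w,w_0$ by $-w,-w_0$.
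\end{proof}

\section{Preliminaries}
The disagreement in the network is measured by the vector
\[
\Delta(t)=\max_{i,j\in\cV}\,\big(x_i(t)-x_j(t)\big).
\]

\begin{defn}[Positive synchronization]
A protocol \emph{synchronizes} the agents if $\Delta(t)\to0$ for all initial states. The synchronization is \emph{positive} if, in addition, nonnegative initial states give nonnegative trajectories.
\end{defn}

\subsection{Linear Regulator}
The pair $(A,B)$ is \emph{$E$-stabilizable} if $A-BK'$ is Hurwitz for some $K'$ with $|K'|\le E$.

\begin{thm}[\cite{LR}; see also~\cite{source}]\label{thm:LR}
Let $A-|B|E$ be Metzler, $s>0$, and $(A,B)$ $E$-stabilizable. Then
\begin{equation}\label{eq:LR}
A^\top p=E^\top|B^\top p|-s
\end{equation}
has a solution $p\ge0$, computable by linear programming. For $x(0)\ge0$, the feedback $u=-Kx$ with
\begin{equation}\label{eq:K}
K=\operatorname{diag}(\operatorname{sign}(B^\top p))E
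\end{equation}
minimizes $\int_0^\infty s^\top x\,dt$ subject to $\dot x=Ax+Bu$, $|u|\le Ex$.
\end{thm}

\begin{defn}[LR agent]
An \emph{LR agent} consists of $(A,B,E,s)$ with $A-|B|E$ Metzler and $s>0$, a solution $p\ge0$ of~\eqref{eq:LR}, and the gain~\eqref{eq:K}. We write
\[
H=BK,\qquad \bar A=A-H .
\]
\end{defn}

Both $A$ and $\bar A$ dominate $A-|B|E$, so both are Metzler. Equation~\eqref{eq:LR} reads $\bar A^\top p=-s<0$, which forces $p>0$. Hence $\bar A$ is Hurwitz, while $A$ may be unstable. If $B\ge0$, then $p>0$ gives $H=BE\ge0$.

\subsection{Linear Protocols}
With its coupling gain absorbed into symmetric edge weights $w_{ij}\ge0$, the protocol of~\cite{source} is
\begin{equation}\label{eq:lin}
u_i=-K\sum\nolimits_jw_{ij}(x_i-x_j).
\end{equation}
It synchronizes if the nonzero Laplacian eigenvalues lie in $[1,\gamma]$ and $A-\gamma|B|E$ is Metzler, and it is then positive exactly when $BK\ge0$.

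For transfer actuators, more elaborate linear designs do not help. Call a protocol \emph{linear} if its input signals depend linearly on the initial network state and vanish when all agents start in agreement. This covers time-varying and dynamic linear controllers that start at rest and are driven by relative measurements, even if they exchange their internal states.

\begin{lem}\label{lem:lin}
If $v^\top B=0$ for some $v>0$ and $A$ is not Hurwitz, then no linear protocol achieves positive synchronization on any graph.
\end{lem}
\begin{proof}
Suppose a linear protocol preserves positivity. Along nonnegative trajectories, $v^\top\dot x_i=v^\top Ax_i\le Cv^\top x_i$ for a constant $C$. An agent that starts at zero therefore stays there, and $Bu_i=0$ almost everywhere. Let $u^{(j)}$ be the input when agent $j$ starts at $\xi\ge0$ and all others at zero. Then $Bu_i^{(j)}=0$ for $i\ne j$. Since $\sum_ju^{(j)}=0$, also $Bu_i^{(i)}=0$. These initial states span the state space, so $\dot x_i=Ax_i$ always, and the agents do not synchronize.
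\end{proof}

\section{Problem Formulation and Main Results}
We apply the regulator to the certified state.

\begin{prot}[Certified LR protocol]\label{prot}
For an LR agent, let
\begin{equation}\label{eq:prot}
u_i=-Kz_i=-K\max_{j\in\cN[i]}(x_i-x_j).
\end{equation}
\end{prot}

The protocol uses no node labels, no memory and no global information about $\cG$. Unlike~\eqref{eq:lin}, it needs the maximum of the relative states rather than their sum, and the agents need not follow the free motion of their initial average. It is admissible because $|K|\le E$ and $z_i\ge0$. The closed loop is the globally Lipschitz system
\begin{equation}\label{eq:cl}
\dot x_i=\bar Ax_i+H\cM_ix .
\end{equation}

\begin{rem}\label{rem:shift}
Adding the same free motion $e^{At}\xi$ to all agents maps solutions of~\eqref{eq:cl} to solutions and leaves $\Delta$ unchanged. Any failure of synchronization therefore also occurs from a nonnegative initial state.
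\end{rem}

\begin{prob}[Graph characterization]\label{prob:1}
Determine the graphs on which Protocol~\ref{prot} positively synchronizes every LR agent with $BK\ge0$, and those on which it does so for every LR agent.
\end{prob}

\begin{prob}[Performance limits]\label{prob:2}
Compare Protocol~\ref{prot} with arbitrary admissible inputs.
\end{prob}

Positivity needs no condition on the graph or on the signs of $B$.

\begin{thm}\label{thm:pos}
Every admissible trajectory with $x(0)\ge0$ is nonnegative and satisfies $|u_i|\le Ex_i$. For an LR agent with $B\ge0$, the trajectory of Protocol~\ref{prot} is entrywise the smallest admissible trajectory from its initial state. It then minimizes $\int_0^T\sum_is^\top x_i\,dt$ among admissible trajectories, for every $T$.
\end{thm}
\begin{proof}
Let $F=|B|E$ and $M=A-F$. An admissible trajectory satisfies $\dot x_i\ge Ax_i-Fz_i=Mx_i+F\cM_ix$. Let $y$ solve
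\begin{equation}\label{eq:y}
\dot y_i=My_i+F\cM_iy,\qquad y(0)\le x(0),
\end{equation}
and put $w=\max_i(y_i-x_i)$. Since $\cM_iy-\cM_ix\le w$, variation of constants gives $w(t)\le\int_0^te^{M(t-\tau)}Fw\,d\tau$. By Lemma~\ref{lem:gron}, $y\le x$. The choice $y=0$ gives $x\ge0$, and hence $z_i\le x_i$. If $B\ge0$, then~\eqref{eq:y} is the closed loop~\eqref{eq:cl}, and the choice $y(0)=x(0)$ gives the remaining claims.
\end{proof}

For $B\ge0$, Protocol~\ref{prot} is thus an optimal controller for the network version of the LR problem. To describe its disagreement, let $\Phi_0(t)=e^{\bar At}$ and
\[
\Phi_k(t)=\int_0^te^{\bar A(t-\tau)}H\Phi_{k-1}(\tau)\,d\tau,\qquad k\ge1 .
\]
Whenever $\|e^{\bar At}\|\le Ce^{-\delta t}$ for $t\ge0$, induction gives
\begin{equation}\label{eq:rate}
\|\Phi_k(t)\|\le Ce^{-\delta t}\,(C\|H\|t)^k/k!\,.
\end{equation}

\begin{thm}\label{thm:cop}
Protocol~\ref{prot} positively synchronizes every LR agent with $BK\ge0$ on $\cG$ if and only if $\cG$ is cop-win. If $\cG$ has capture time $\ell$, such agents satisfy
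\begin{equation}\label{eq:upper}
\Delta(t)\le\sum_{k=0}^{\ell-1}\Phi_k(t)\,\Delta(0).
\end{equation}
If $\cG$ is not cop-win, there is an LR agent with $n=N$ and $B=I$ for which $\Delta$ grows exponentially from a nonempty open set of positive initial states.
\end{thm}
\begin{proof}
$(\Longleftarrow)$: Positivity follows from Theorem~\ref{thm:pos}. Define
\[
D_r(t)=\max_{(i,j)\in\cR_r}\big(x_i(t)-x_j(t)\big),
\]
so that $D_0=0$ and $D_\ell=\Delta$. We claim that for $r\ge1$,
\begin{equation}\label{eq:key}
\cM_ix-\cM_jx\le D_{r-1}\qquad\text{if }(i,j)\in\cR_r .
\end{equation}
Fix a time and an entry $q$. Let the robber move to a node $j'\in\cN[j]$ that minimizes $x_{j'}^q$. By~\eqref{eq:R}, the cop has a reply $i'\in\cN[i]$ with $(i',j')\in\cR_{r-1}$. Then
\[
(\cM_ix)^q\le x_{i'}^q\le x_{j'}^q+D_{r-1}^q=(\cM_jx)^q+D_{r-1}^q,
\]
which proves~\eqref{eq:key}.

Subtract the equations~\eqref{eq:cl} of $i$ and $j$, apply variation of constants, and maximize over $(i,j)\in\cR_r$. Since $e^{\bar At}\ge0$ and $H\ge0$,
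\[
D_r(t)\le e^{\bar At}\Delta(0)+\int_0^te^{\bar A(t-\tau)}HD_{r-1}(\tau)\,d\tau .
\]
Induction on $r$ gives $D_r\le\sum_{k<r}\Phi_k\Delta(0)$. This proves~\eqref{eq:upper}, and $\Delta\to0$ by~\eqref{eq:rate}.

$(\Longrightarrow)$: Suppose $\cG$ is not cop-win. We build an agent with one state for each position of the robber. Index states and inputs by $\cV$, let $E_{jj'}=2$ for $j'\in\cN[j]$ and $E_{jj'}=0$ otherwise, and set
\[
A=E-I,\qquad B=I,\qquad s=p=\one .
\]
Then $A-|B|E=-I$, equation~\eqref{eq:LR} holds, and $K=E$. The closed loop is
\begin{equation}\label{eq:game}
\dot x_i^j=-x_i^j+2\sum_{j'\in\cN[j]}\ \min_{i'\in\cN[i]}x_{i'}^{j'} .
\end{equation}
Take any initial state with $x_i^j(0)>x_j^j(0)$ for all $i\ne j$. By Remark~\ref{rem:shift} we may shift it so that $x_j^j(0)=0$ and $x_i^j(0)\ge\varepsilon>0$ for $i\ne j$. The shifted trajectory is nonnegative by Theorem~\ref{thm:pos}.

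For $i=j$, the choice $i'=j'$ is available in each minimum in~\eqref{eq:game}. Hence $\sigma=\sum_jx_j^j$ satisfies $\dot\sigma\le2N\sigma$ and $\sigma(0)=0$, so every $x_j^j$ stays zero.

Let $w$ be the minimum of $x_i^j$ over the nonempty set of pairs $(i,j)\notin\cR_\infty$. Such pairs have $i\ne j$. Since $\cR_\infty$ is a fixed point of~\eqref{eq:R}, each of them admits $j'\in\cN[j]$ with $(i',j')\notin\cR_\infty$ for all $i'\in\cN[i]$. Keeping only this term of the sum in~\eqref{eq:game} gives $\dot x_i^j\ge-x_i^j+2w$. Therefore
\[
w(t)\ge\varepsilon e^{-t}+2\int_0^te^{-(t-\tau)}w(\tau)\,d\tau .
\]
By Lemma~\ref{lem:gron}, $x_i^j(t)-x_j^j(t)\ge w(t)\ge\varepsilon e^t$ for every $(i,j)\notin\cR_\infty$.
\end{proof}

\begin{rem}
The proofs of Theorems~\ref{thm:pos} and~\ref{thm:cop} do not use symmetry of the edges. Both hold for directed graphs, with $\cN[i]$ consisting of $i$ and the nodes that it measures.
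\end{rem}

We next drop the condition $BK\ge0$. Negative entries of $H$ can undo the effect of taking minima, and the next lemma uses this to construct stationary patterns. For $g:\cV\to\mathbb{R}$, let $\cM g$ be the function $i\mapsto\min_{j\in\cN[i]}g(j)$. For $W\subseteq\cV$, let $f_W$ equal $0$ on $\cN[W]$ and $1$ elsewhere.

\begin{lem}\label{lem:pattern}
Let $g:\cV\to\{0,1,2,\dots\}$ have a nonempty zero set $Y$ with $\cN[Y]\ne\cV$. Then there are a nonempty set $W$ with $\cN[W]\cap Y=\emptyset$, a number $\kappa>1$, and functions $a,b,c:\cV\to\mathbb{R}$ such that $\cM c=f_W$ and
\begin{equation}\label{eq:abc}
\begin{aligned}
a&=\kappa g-(\kappa-1)\cM a,\\
b&=a+2\cM b,\\
c&=a+\cM b+\cM c .
\end{aligned}
\end{equation}
\end{lem}
\begin{proof}
Go through the nodes in order of nondecreasing $g$. Put a node in the set $Z$ unless it has a neighbor already in $Z$ with strictly smaller $g$. Then $Y\subseteq Z$, adjacent nodes of $Z$ have equal values of $g$, and each node outside $Z$ has a neighbor in $Z$ with a smaller value. In particular $\cN[Z]=\cV$, so $W=Z\setminus Y$ is nonempty. No edge joins $W$ to $Y$, so $\cN[W]\cap Y=\emptyset$.

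Let $\hat g=\max g\ge1$ and $\kappa=3\hat g$, and define
\begin{gather*}
\phi(i)=\min_{j\in\cN[i]\cap Z}g(j),\qquad
\psi(i)=\min_{j\in\cN[i]\cap Z}\big(-g(j)\big),\\
a=\phi+\kappa(g-\phi),\quad b=a+2\psi,\quad c=a+\psi+f_W .
\end{gather*}
On $Z$ we have $\phi=g=-\psi$. There $a=g$, $b=-g$ and $c=f_W$, and all three are at most $\hat g$. Outside $Z$ we have $g-\phi\ge1$, $\phi\ge0$ and $\psi\ge-\hat g$, so all three are at least $\kappa-2\hat g=\hat g$.

The minimum of each of $a,b,c$ over $\cN[i]$ is therefore attained in $\cN[i]\cap Z$. This gives $\cM a=\phi$ and $\cM b=\psi$. Since $c=0$ on $W$ and $c=1$ on $Y$, it also gives $\cM c=f_W$. The definitions of $a,b,c$ now read as~\eqref{eq:abc}.
\end{proof}

\begin{thm}\label{thm:univ}
Protocol~\ref{prot} positively synchronizes every LR agent on $\cG$ if and only if $\cG$ has a universal node. In that case
\begin{equation}\label{eq:upper2}
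\Delta(t)\le\Big(e^{\bar At}+\int_0^te^{\bar A(t-\tau)}|H|e^{\bar A\tau}d\tau\Big)\Delta(0).
\end{equation}
\end{thm}
\begin{proof}
$(\Longleftarrow)$: Positivity again follows from Theorem~\ref{thm:pos}. Let $h$ be universal and put $\theta_j=\cM_jx-\cM_hx$. Since $\cM_hx$ is the minimum over all agents and $h\in\cN[j]$,
\begin{equation}\label{eq:theta}
0\le\theta_j\le z_h .
\end{equation}
Using $x_h-x_j=z_h-z_j-\theta_j$ and $\bar A+H=A$, we get
\begin{align}
\dot x_h-\dot x_j&=\bar A(x_h-x_j)-H\theta_j\notag\\
&=\bar Az_h-\bar Az_j-A\theta_j .\label{eq:hub}
\end{align}
The function $z_h$ is locally Lipschitz. Fix $t>0$ at which it is differentiable, an entry $q$, and a node $j$ that minimizes $x_j^q(t)$ over $\cV$. The nonnegative function $z_h^q-(x_h^q-x_j^q)$ vanishes at $t$, so $\dot z_h^q=\dot x_h^q-\dot x_j^q$ there. The vectors $z_j(t)$ and $\theta_j(t)$ are nonnegative with entry $q$ equal to zero. As $\bar A$ and $A$ are Metzler, entry $q$ of $\bar Az_j+A\theta_j$ is nonnegative.

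Thus~\eqref{eq:hub} gives $\dot z_h\le\bar Az_h$ almost everywhere, and so $z_h(t)\le e^{\bar At}\Delta(0)$. For any two nodes,
\[
\dot x_i-\dot x_j=\bar A(x_i-x_j)+H(\theta_i-\theta_j),
\]
with $|\theta_i-\theta_j|\le z_h$ by~\eqref{eq:theta}. Variation of constants yields~\eqref{eq:upper2}, which tends to zero as in~\eqref{eq:rate}.

$(\Longrightarrow)$: Suppose there is no universal node. We construct an LR agent for which~\eqref{eq:cl} has an equilibrium without agreement.

\emph{Step 1: a periodic sequence of sets.} Call a tuple $(W_1,\dots,W_k)$ of nonempty node sets \emph{separated} if $\bigcap_r\cN[W_r]=\emptyset$. The tuple of all singletons is separated, since no node is universal. Let $k\ge2$ be the least length of a separated tuple.

Given a separated $k$-tuple, put $g=f_{W_2}+\dots+f_{W_k}$. Its zero set $Y=\bigcap_{r\ge2}\cN[W_r]$ is nonempty by minimality of $k$. Moreover $Y\cap\cN[W_1]=\emptyset$, so $\cN[Y]$ misses $W_1$. Lemma~\ref{lem:pattern} provides a set $W_{k+1}$ such that $(W_2,\dots,W_{k+1})$ is again separated.

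There are finitely many tuples, so repeating this step eventually closes a cycle. We obtain sets $W_r$, numbers $\kappa_r$ and functions $a_r,b_r,c_r$, indexed by $r$ modulo some period $P$, with $\cM c_r=f_{W_r}$ and
\begin{equation}\label{eq:cycle}
\begin{aligned}
0&=-a_r-(\kappa_r-1)\cM a_r+\kappa_r\sum_{j=1}^{k-1}\cM c_{r-j},\\
0&=-b_r+a_r+2\cM b_r,\\
0&=-c_r+a_r+\cM b_r+\cM c_r .
\end{aligned}
\end{equation}
Each $f_{W_r}$ takes both values $0$ and $1$, so no $c_r$ is constant.

\emph{Step 2: matrix form.} Let $\chi_i\in\mathbb{R}^{3P}$ collect the values of all $a_r,b_r,c_r$ at node $i$. Then~\eqref{eq:cycle} reads
\[
0=(S-I)\chi_i+H_0\cM_i\chi .
\]
The matrix $S\ge0$ feeds $a_r$ into $b_r$ and $c_r$, so $S^2=0$. The only negative entries of $H_0$ are the diagonal entries $1-\kappa_r$.

\emph{Step 3: an LR agent.} We append one costly state, which fixes the signs in~\eqref{eq:K}. Let $E=\begin{bmatrix}I&0\end{bmatrix}$ and
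\[
B=\begin{bmatrix}H_0\\ \one^\top\end{bmatrix},\quad
\bar A=\begin{bmatrix}S-I&0\\0&-1\end{bmatrix},\quad A=\bar A+BE .
\]
The matrix $(B-|B|)E$ is diagonal, so $A-|B|E$ is Metzler. Put $p_0=(I+S^\top)\one$, choose $\sigma>0$ with $H_0^\top p_0+\sigma\one>0$, and let
\[
p=\begin{bmatrix}p_0\\ \sigma\end{bmatrix},\qquad s=\begin{bmatrix}\one\\ \sigma\end{bmatrix}.
\]
Then $B^\top p>0$ and $\bar A^\top p=-s$, so~\eqref{eq:LR} holds with $K=E$. The states $x_i=(\chi_i,\one^\top\cM_i\chi)$ form an equilibrium of~\eqref{eq:cl} with $\Delta\ne0$. By Remark~\ref{rem:shift}, the same constant disagreement occurs from a nonnegative initial state.
\end{proof}

Theorems~\ref{thm:cop} and~\ref{thm:univ} solve Problem~\ref{prob:1}. The next result addresses Problem~\ref{prob:2}. It also applies to centralized controllers that know the graph and all states, provided that they respect~\eqref{eq:adm}.

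\begin{thm}\label{thm:lower}
Let $\cG$ be any connected graph.

(i) If from every nonnegative initial state some admissible input gives $\Delta(t)\to0$, then $(A,B)$ is $E$-stabilizable.

(ii) Consider an LR agent with $B\ge0$ and let $\xi\ge0$. There is a nonnegative initial state with $\Delta(0)=\xi$ from which every admissible trajectory satisfies, for all $t\ge0$,
\begin{equation}\label{eq:lower}
\Delta(t)\ge\sum_{k=0}^{\diam\cG-1}\Phi_k(t)\,\xi .
\end{equation}
\end{thm}
\begin{proof}
Choose nodes $h,i$ at distance $\diam\cG$. Start agent $h$ at zero and all other agents at $\xi$. By Theorem~\ref{thm:pos}, every admissible trajectory has $x_j\ge0$ and $|u_j|\le Ex_j$ for all $j$. Gr\"onwall's inequality then gives $x_h\equiv0$.

(i) Take $\xi=\one$ and a synchronizing input. Then $x_i(T)<\one$ for some $T$. The vectors $\bar x=\int_0^Tx_i\,dt>0$ and $\bar u=\int_0^Tu_i\,dt$ satisfy $A\bar x+B\bar u<0$ and $|\bar u|\le E\bar x$. Write $\bar u=-\Lambda E\bar x$ with $\Lambda$ diagonal and $|\Lambda|\le I$. The Metzler matrix $A-B\Lambda E$ maps $\bar x$ to a negative vector, so it is Hurwitz.

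(ii) Let $Q_r=\sum_{k<r}\Phi_k\xi$. Then $0=Q_0\le Q_1\le\cdots$, and for $r\ge1$,
\[
\dot Q_r=\bar AQ_r+HQ_{r-1},\qquad Q_r(0)=\xi .
\]
Put $y_j=Q_{\dist(h,j)}$. Then $\cM_hy=0$, and $\cM_jy=Q_{\dist(h,j)-1}$ for $j\ne h$. Hence $y$ is the solution of~\eqref{eq:cl} from the chosen initial state. By Theorem~\ref{thm:pos}, $\Delta\ge x_i-x_h\ge y_i$, which is~\eqref{eq:lower}.
\end{proof}

Consequently, $E$-stabilizability is necessary and sufficient for synchronization by admissible inputs on graphs with a universal node, and on all cop-win graphs when $B\ge0$.

If $B\ge0$ and $\ell=\diam\cG$, the bounds~\eqref{eq:upper} and~\eqref{eq:lower} coincide. Protocol~\ref{prot} then minimizes the worst case of $\Delta(t)$ over nonnegative initial states with $\Delta(0)\le\xi$, in every entry and at every time. The transient does depend on the graph. Since $\sum_{k\ge0}\Phi_k(t)=e^{At}$, its peak grows without bound with the diameter if $A$ is exponentially unstable and $\xi>0$. By~\eqref{eq:lower}, no admissible input avoids this.

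\section{Graph Families with Finite Capture Time}
A graph is cop-win exactly when it can be reduced to one node by repeatedly deleting a node $j$ such that $\cN[j]\subseteq\cN[i]$ for another node $i$ of the remaining graph~\cite{NW,quilliot}. The condition of Theorem~\ref{thm:cop} can thus be tested in polynomial time. It holds for all trees and, more generally, for all connected chordal graphs~\cite{bonato}.

A robber who stays put shows that $\ell\ge\diam\cG$. On a tree, a cop who always steps toward the robber confines him to the branch ahead of her, so $\ell=\diam\cG$. Playing this strategy in each coordinate gives the same equality for rectangular grids with diagonal edges. The optimality statement above applies to all these graphs. They include paths, whose algebraic connectivity with unit weights is $2-2\cos(\pi/N)\le\pi^2/N^2$.

If no set $\cN[j]$ is contained in $\cN[i]$ with $i\ne j$, then $\cR_1=\cR_0$ and the graph is not cop-win. Examples are cycles of length at least four and square grids without diagonals. Adding one edge to a path can therefore destroy the guarantee, although adding edges never lowers the algebraic connectivity.

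For $BK\ge0$, any connected network can use Protocol~\ref{prot} after discarding the edges outside a spanning tree. If a root is also agreed on, the linear law $u_i=-K(x_i-x_{\mathrm{parent}(i)})$ is an alternative, but it does not satisfy~\eqref{eq:adm} in general.

\section{Examples}
Consider first the unstable agent simulated in~\cite{source},
\[
A=\begin{bmatrix}-2.21&2.40\\0.43&-0.44\end{bmatrix},\quad
B=\begin{bmatrix}0.27\\0\end{bmatrix},
\]
with $K=E=\begin{bmatrix}0.06&0.6\end{bmatrix}$. The linear protocol~\eqref{eq:lin} synchronizes only if $A-\lambda_2BK$ is Hurwitz, where $\lambda_2$ is the algebraic connectivity. Since
\[
\det(A-\lambda BK)=0.076788\lambda-0.0596,
\]
this requires $\lambda_2>0.77$. Positivity requires every weighted degree to be at most $2.4/0.162<14.82$. On a path with $N\ge14$ nodes this forces $\lambda_2\le14.82\,\pi^2/N^2<0.75$. Thus no choice of weights makes~\eqref{eq:lin} positively synchronize such a path. Protocol~\ref{prot}, with the same $K$, does so on every tree.

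Next, consider an actuator that transfers material between two compartments:
\[
A=\begin{bmatrix}0&1\\4&-4\end{bmatrix},\quad
B=\begin{bmatrix}1\\-1\end{bmatrix},\quad
E=\begin{bmatrix}3&0\end{bmatrix}.
\]
The matrix $A-|B|E$ is Metzler, and $p=(11/5,\,4/5)^\top$ solves~\eqref{eq:LR} for $s=\one$, with $K=E$. Since $\det A<0$ and $\one^\top B=0$, Lemma~\ref{lem:lin} excludes every linear protocol on every graph. By Theorem~\ref{thm:univ}, Protocol~\ref{prot} positively synchronizes these agents on every star, with a bound~\eqref{eq:upper2} that does not depend on $N$.

Finally, the path with four nodes is cop-win and has no universal node. For $g=f_{\{4\}}=(1,1,0,0)$, Lemma~\ref{lem:pattern} gives $W=\{1\}$, $\kappa=3$ and
\[
a=(1,3,0,0),\quad b=(-1,1,0,0),\quad c=(0,2,1,1).
\]
Here $\cM c=(0,0,1,1)$ is the mirror image of $g$, so the construction closes with period $P=2$. The result is an LR agent with seven states that Protocol~\ref{prot} does not synchronize on this path. The sign condition in Theorem~\ref{thm:cop} is therefore needed even on trees.

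\section{Conclusions}
This paper applied the Linear Regulator to the part of the state that relative measurements certify. The resulting protocol preserves positivity for every LR agent. It synchronizes all LR agents with $BK\ge0$ exactly on cop-win graphs, and all LR agents exactly on graphs with a universal node. For $B\ge0$ on trees, its worst-case disagreement is optimal among admissible inputs.

The two characterizations concern this protocol and whole classes of agents. A particular agent may synchronize on further graphs, and other admissible protocols may cover more graphs. Open questions include the corresponding classes for a fixed state dimension or a single input, and the extension to switching graphs.

\begin{thebibliography}{99}
\bibitem{saberi} A. Saberi, A. A. Stoorvogel, M. Zhang, and P. Sannuti, \emph{Synchronization of Multi-Agent Systems in the Presence of Disturbances and Delays}. Birkh\"auser, 2022.
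\bibitem{valchermisra} M. E. Valcher and P. Misra, ``On the stabilizability and consensus of positive homogeneous multi-agent dynamical systems,'' \emph{IEEE Trans. Autom. Control}, vol. 59, no. 7, 2014.
\bibitem{valcherzorzan} M. E. Valcher and I. Zorzan, ``On the consensus of homogeneous multi-agent systems with positivity constraints,'' \emph{IEEE Trans. Autom. Control}, vol. 62, no. 10, 2017.
\bibitem{liu} J. J. R. Liu, N. Yang, K.-W. Kwok, and J. Lam, ``Positive consensus of directed multiagent systems,'' \emph{IEEE Trans. Autom. Control}, vol. 67, no. 7, 2022.
\bibitem{yang} N. Yang, Y. Yin, and J. Liu, ``Positive consensus of directed multi-agent systems using dynamic output-feedback control,'' arXiv:1903.11344, 2019.
\bibitem{tegling} E. Tegling, B. Bamieh, and H. Sandberg, ``Scale fragilities in localized consensus dynamics,'' \emph{Automatica}, vol. 153, 2023.
\bibitem{source} A. Gurpegui, M. Jeeninga, E. Tegling, and A. Rantzer, ``Linear Regulator-based synchronization of positive multi-agent systems,'' arXiv:2504.06169, 2025.
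\bibitem{LR} A. Gurpegui, M. Jeeninga, E. Tegling, and A. Rantzer, ``Minimax linear regulator problems for positive systems,'' arXiv preprint, 2024.
\bibitem{NW} R. Nowakowski and P. Winkler, ``Vertex-to-vertex pursuit in a graph,'' \emph{Discrete Math.}, vol. 43, pp. 235--239, 1983.
\bibitem{quilliot} A. Quilliot, \emph{Jeux et points fixes sur les graphes}. Th\`ese de 3\`eme cycle, Universit\'e de Paris VI, 1978.
\bibitem{cortes} J. Cort\'es, ``Distributed algorithms for reaching consensus on general functions,'' \emph{Automatica}, vol. 44, no. 3, 2008.
\bibitem{nejad} B. M. Nejad, S. A. Attia, and J. Raisch, ``Max-consensus in a max-plus algebraic setting: The case of fixed communication topologies,'' in \emph{Proc. Int. Symp. Information, Communication and Automation Technologies}, 2009.
\bibitem{BBK} M. Bramson, K. Burdzy, and W. Kendall, ``Shy couplings, CAT(0) spaces, and the lion and man,'' \emph{Ann. Probab.}, vol. 41, no. 2, 2013.
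\bibitem{BW} G. R. Brightwell and P. Winkler, ``Gibbs measures and dismantlable graphs,'' \emph{J. Combin. Theory Ser. B}, vol. 78, no. 1, 2000.
\bibitem{farina} L. Farina and S. Rinaldi, \emph{Positive Linear Systems: Theory and Applications}. Wiley, 2000.
\bibitem{bonato} A. Bonato and R. J. Nowakowski, \emph{The Game of Cops and Robbers on Graphs}. American Mathematical Society, 2011.
\end{thebibliography}
\end{document}
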